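# Deconvolution of heavy-tailed signals corrupted by unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of a signal can be recovered under a completely unknown noise with independent components, but existing results require the signal to have exponential moments. We show that regular tails can replace light tails, so that the signal need not have any moment.

For two repeated measurements, we consider signals whose law near each large $x$ is analytic and bounded at scale $w(x)$, up to an error exponentially small in $w(x)$. This class is identifiable up to translation, for all noises, if and only if $\int^\infty w(x)x^{-2}dx=\infty$.

When the characteristic function of the signal extends to sectors of opening $\pi/\alpha$ with growth of order $\rho\ge1$, and all characteristic functions are uniformly controlled near zero, a closed-form estimator has squared risk $O((\log n)^{-2\beta/(\alpha+\rho)})$ on Sobolev balls of order $\beta$. This rate is minimax when the ball is large enough. For Gaussian mixtures with bounded means and arbitrary, possibly degenerate, covariances, the minimax rate is $(\log n)^{-2\beta/3}$.

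Finally, we extend to heavy tails the identifiability theorem of Gassiat, Le Corff and Lehéricy for a single multivariate measurement. The extension covers every law that is arbitrary on a ball and has Student tails outside it.

## 1 Introduction

In a deconvolution problem, one seeks the distribution of a signal $X$ from observations of $X+\varepsilon$, where the noise $\varepsilon$ is independent of $X$. The classical theory takes the law of $\varepsilon$ as given [Fan91]. This can be avoided when each signal is measured twice with independent errors. Kotlarski's identity [Kot67] then determines all the laws up to translation, and estimators are studied in [LV98], [DHM08], [CK15] and [CZ25]. These works assume that the characteristic function of the noise does not vanish, which is a global condition on an unknown object.

Such conditions can be traded for light tails. Evdokimov and White [EW12] allow arbitrary zeros when one of the latent variables has exponential tails. Gassiat, Le Corff and Lehéricy [GLL22] show that a single measurement of a multivariate signal suffices, for any noise with two independent blocks, if the signal has dependent blocks and tails lighter than Gaussian. Under further assumptions, [Häl+21] reaches tails of order $\exp(-x^\gamma)$ with $\gamma>3/2$. For repeated measurements, Capitao-Miniconi, Gassiat and Lehéricy [CGL24] assume that, for some $a,b,\rho$,
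$$\mathbb E[\exp(\lambda^\top X)]\le a\exp(b\|\lambda\|^\rho),\qquad\lambda\in\mathbb R^d.\tag{1}$$
They obtain the rate $(\log\log n/\log n)^{2\beta/\rho}$ and prove it optimal for $\rho=1$. They report good numerical results for Gamma signals, which violate (1), and ask whether nonparametric classes with heavier tails are identifiable.

All these arguments continue a characteristic function analytically from the origin. With heavy tails, that function need not even be differentiable at the origin. Our starting point is that a heavy but regular tail creates a singularity at the origin and nowhere else on the real line. We obtain the following results.

- We determine how regular the tails must be in the repeated measurements model. Theorem 1 gives a necessary and sufficient condition on the scale at which the tails are analytic. The identified classes include laws that are arbitrary on a compact set and have two Pareto, Student or log-normal tails. They also include all Gaussian mixtures whose means have an exponential moment.
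- We give a closed-form estimator which needs no moment of the signal or of the noise. Under a sectorial version of (1) with opening $\pi/\alpha$, and a uniform control of the characteristic functions near zero, its squared risk is $O((\log n)^{-2\beta/(\alpha+\rho)})$, see Theorem 2. When the Sobolev ball is known, it can be made adaptive to either $\alpha$ or $\rho$, see Theorem 3.
- We prove the matching lower bound for all $\alpha>0$, $\rho\ge1$, $\beta>0$ and all dimensions, on large enough Sobolev balls, see Theorem 4. For $\alpha=2$ and $\rho=1$, it already holds among Gaussian mixtures with bounded means.
- For a single multivariate measurement, we replace the tail assumption of [GLL22] by analyticity in a cone with growth of order less than two, together with slower than Gaussian decay of the characteristic function. Theorem 5 contains their identifiability theorem. For signals with Student tails, the dependence assumption then holds automatically, see Corollary 1.

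Section 6 lists what remains open, and Section 7 contains the proofs.

## 2 Setting and identifiability theorem

Except in Section 5, we observe $n$ independent copies of
$$Y^{(1)}=X+\varepsilon^{(1)},\qquad Y^{(2)}=X+\varepsilon^{(2)},\tag{2}$$
where all variables take values in $\mathbb R^d$ and $X$ is independent of $\varepsilon=(\varepsilon^{(1)},\varepsilon^{(2)})$. The law $\mathbb Q$ of $\varepsilon$ is unknown, and we assume the following.

**(H1)** The blocks $\varepsilon^{(1)}$ and $\varepsilon^{(2)}$ are independent.

We write $\Phi_V$ for the characteristic function of $V$, and $B_r$ for the closed Euclidean ball of radius $r$. For a finite measure $\mu$, we write $\mathcal F[\mu](t)=\int e^{it^\top x}\mu(dx)$ for its Fourier transform and $\|\mu\|$ for its total variation.

Let $w:[1,\infty)\to[0,\infty)$ be nondecreasing and unbounded, with $w(x)\le x/2$. Let $\mathcal M_w$ be the set of finite signed measures $\mu$ on $\mathbb R$ with the following property. There is $c\in(0,1]$ such that, for every large $x$, some function $g_x$, holomorphic on the disc $\{|z-x|<cw(x)\}$, satisfies
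$$\sup|g_x|\le1/c,\qquad|\mu-g_x(y)dy|\big((x-cw(x),x+cw(x))\big)\le e^{-cw(x)}.\tag{3}$$
Since $c$ may be decreased and $w\to\infty$, the set $\mathcal M_w$ is a vector space stable under translations.

**(H2)** For every unit vector $\omega$, the law of $\omega^\top X$ belongs to $\mathcal M_w$.

Taking $g_x=0$ gives a light-tail condition. Taking the error in (3) to be zero gives a pure regularity condition. With $w(x)=x/2$, Assumption (H2) holds in each of the following cases.

1. The signal has an exponential moment.
2. The signal is real valued, its law is arbitrary on a compact set, and each tail has a density that extends to a bounded holomorphic function on a sector around that tail.
3. The signal is a *Gaussian mixture*
$$X=U+\Sigma^{1/2}Z,\tag{4}$$
and $U$ has an exponential moment. Here $Z$ is standard Gaussian and independent of $(U,\Sigma)$. The random positive semidefinite matrix $\Sigma$ is arbitrary: it may depend on $U$, vanish, or have no moment.

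To check the last case, note that for $u\le x/2$ and $|z-x|\le x/10$, the density of $\mathcal N(u,s^2)$ has modulus at most $s^{-1}\exp(-0.075\,x^2/s^2)\le C/x$. The components with $u>x/2$ have exponentially small total mass.

**Theorem 1.**

*(i) Suppose that $\int_1^\infty w(x)x^{-2}dx=\infty$. If two signals satisfying (H2), with noises satisfying (H1), give the same law in (2), then the two signal laws are translates of each other.*

*(ii) Suppose that the integral is finite. Then (i) fails in every dimension, even for a known noise. For $d=1$, the two signals may be chosen with even entire densities that are $O(e^{-w(x)})$ on the whole disc $\{|z-x|<w(x)\}$.*

The proof is in Section 7.1. For instance, the scale $x/\log x$ is sufficient and the scale $x/(\log x)^2$ is not.

When $g_x=0$, part (i) follows directly from Kotlarski's argument and Levinson's gap theorem [Lev40]. The new step is Lemma 1, which shows that a spectral gap turns regularity of a tail into decay. The noise is also identified, up to translation, whenever the zero set of $\Phi_X$ has empty interior. This is the case under (H3) below.

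## 3 Estimation procedure

For estimation we use a quantitative condition. For $\alpha>0$, let
$$\mathcal S_\alpha=\{z\ne0:|\arg z|<\pi/(2\alpha)\},$$
taken on the Riemann surface of the logarithm if $\alpha<1/2$. Let $\rho\ge1$, $a\ge1$ and $b>0$.

**(H3)** For every unit vector $\omega$, the function $r\mapsto\Phi_X(r\omega)$ extends holomorphically from $(0,\infty)$ to $\mathcal S_\alpha$, and $|\Phi_X(z\omega)|\le a\exp(b|z|^\rho)$ there.

Condition (1) implies (H3) for every $\alpha$. Here are examples with heavy tails.

- A Gaussian mixture (4) in which $U$ satisfies (1) satisfies (H3) with $\alpha=2$. Indeed, $\Phi_X(z\omega)=\mathbb E\exp(iz\omega^\top U-z^2\omega^\top\Sigma\omega/2)$.
- Let $X=U+SZ$, where $U$ satisfies (1), $S\ge0$ is arbitrary, and $Z$ is isotropic $\alpha$-stable and independent of $(U,S)$. The same computation gives (H3) with this $\alpha$.
- Let $d=1$ and $\alpha\ge1$. Suppose that the law is arbitrary on $[-R,R]$ and has density $g_\pm(y)$ at $\pm(R+y)$ for $y>0$. Suppose that $g_\pm$ is holomorphic on $\mathcal S_\alpha$, and that $|g_\pm|$ has integral at most $M$ along each ray. The tails contribute terms of the form $e^{\pm iRz}z^{-1}\int_0^\infty e^{\pm is}g(s/z)ds$, so (H3) holds with $\rho=1$, $a=1+2M$ and $b=R$. This covers Pareto, Student and log-normal tails, and the Gamma and bilateral Gamma signals simulated in [CGL24].

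As in [Mei07] and [CGL24], we first estimate $\Phi_X$ near the origin and then extrapolate. Both steps are explicit here.

**Estimation near the origin.** Let $\nu>0$ and $c_\nu\in(0,1)$ be such that
$$\sup_{B_{2\nu}}|\Phi_X-1|\le\tfrac12,\qquad\inf_{B_\nu}|\Phi_{\varepsilon^{(i)}}|\ge c_\nu,\quad i=1,2.\tag{5}$$
For any fixed signal and noise, (5) holds when $\nu$ is small.

Let $\psi$ be the characteristic function of $(Y^{(1)},Y^{(2)})$. Let $\ell=\operatorname{Log}\Phi_X$ be the principal logarithm on $B_{2\nu}$. Since $|\operatorname{Im}\ell|\le\pi/6$, we have, for $s,t\in B_\nu$,
$$D(s,t):=\operatorname{Log}\frac{\psi(s,t)}{\psi(s,0)\psi(0,t)}=\ell(s+t)-\ell(s)-\ell(t).$$
This is Kotlarski's equation, and we solve it without differentiating $\psi$. Fix a smooth even probability density $k$ supported in $B_1$. Put $K=\int\|\nabla k\|$ and $k_\nu=\nu^{-d}k(\cdot/\nu)$, and define
$$\mathcal TD(t)=-\int D(s,t)k_\nu(s)\,ds-\int_0^1\!\!\int D(s,ut)\,t^\top\nabla k_\nu(s)\,ds\,du.$$
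With $G(t)=\int\ell(s+t)k_\nu(s)ds$, we have
$$\int D(s,t)k_\nu(s)\,ds=G(t)-G(0)-\ell(t),\qquad\int D(s,t)\nabla k_\nu(s)\,ds=\nabla G(0)-\nabla G(t).$$
Hence $\mathcal TD(t)=\ell(t)-t^\top\nabla G(0)$. As $\operatorname{Re}\ell$ is even and $\nabla k_\nu$ is odd, $\nabla G(0)=im_X$, where
$$m_X=-\int\operatorname{Im}\ell\;\nabla k_\nu,\qquad\|m_X\|\le K/\nu.$$
Therefore
$$\exp(\mathcal TD)=\Phi_\circ\quad\text{on }B_\nu,\qquad\text{where }\Phi_\circ=\Phi_{X-m_X}.\tag{6}$$
This centring removes the translation ambiguity. We denote by $f$ the density of $X$ and by $f_\circ$ that of $X-m_X$.

Define $\widehat D$ like $D$, with the empirical characteristic function in place of $\psi$. Set $\widehat D=0$ wherever the ratio is undefined or has modulus outside $[1/4,5]$. The local estimator is $\widehat\Phi=\exp(\mathcal T\widehat D)$ on $B_\nu$.

**Extrapolation.** A Taylor expansion at zero is no longer available, so we use rational interpolation along each ray. Let $N=\lceil(\log n)/9\rceil$. For $\tau>1$ and $1\le j\le N$, set
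$$c_j(\tau)=(-1)^{N-j}\binom Nj\binom{N+j}j\frac j{N\tau-j}\prod_{l=1}^N\frac{N\tau-l}{N\tau+l}.$$
Let $\widehat\Phi_\alpha=\widehat\Phi$ on $B_\nu$, and for $\|t\|>\nu$ let
$$\widehat\Phi_\alpha(t)=\sum_{j=1}^Nc_j\big((\|t\|/\nu)^\alpha\big)\,\widehat\Phi\Big(\nu(j/N)^{1/\alpha}\frac t{\|t\|}\Big).$$
Finally, put
$$b_\alpha=b(4^{1/\alpha}\nu)^\rho+4^{1/\alpha}K,\qquad h_{n,\alpha}=\nu\Big(\frac N{4b_\alpha}\Big)^{1/(\alpha+\rho)},$$
and define
$$\widehat f_{n,\alpha}(x)=\frac1{(2\pi)^d}\operatorname{Re}\int_{B_{h_{n,\alpha}}}e^{-it^\top x}\,\widehat\Phi_\alpha(t)\,dt.\tag{7}$$

The weights $c_j$ come from classical interpolation with Blaschke products [Wal35]. For the stability of analytic continuation from inexact data, see [DT19] and [Tre20].

## 4 Rates of convergence

The constants $a,b,\nu,c_\nu$ are fixed from now on. The local step has a parametric rate without any moment assumption.

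**Proposition 1.** *Under (H1) and (5),*
$$\sup_{t\in B_\nu}\mathbb E|\widehat\Phi(t)-\Phi_\circ(t)|^2\le C/n,$$
*where $C$ depends only on $c_\nu$ and $K$.*

The proof is in Section 7.2.

### 4.1 Upper bound

Let $\mathcal Q$ be the set of noise laws satisfying (H1) and the second condition in (5). Let $\Psi(\alpha,\rho,\beta,L)$ be the set of signal laws satisfying (H3), the first condition in (5), and
$$\int_{\mathbb R^d}|\Phi_X(t)|^2(1+\|t\|^2)^\beta dt\le L.$$

**Theorem 2.** *For all $\alpha,\beta,L>0$ and $\rho\ge1$, there is $C$ such that, for all large $n$,*
$$\sup_{\mathbb P_X\in\Psi(\alpha,\rho,\beta,L),\ \mathbb Q\in\mathcal Q}\mathbb E\|\widehat f_{n,\alpha}-f_\circ\|_2^2\le C(\log n)^{-2\beta/(\alpha+\rho)}.$$

The proof is in Section 7.3. The estimator uses neither $\beta$ nor $L$. As $\alpha\to0$, the exponent tends to the exponent $2\beta/\rho$ of [CGL24]. The cost of leaving their class is thus determined by the opening of the sector, whatever the number of finite moments.

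### 4.2 Adaptivity in the tail parameters

As in the adaptation result of [CGL24], suppose that the Sobolev ball is known. Fix $0<\alpha_0\le\alpha_1$. Let $\alpha(t)$ be the largest $\alpha\in[\alpha_0,\alpha_1]$ such that $\|t\|\le h_{n,\alpha}$, with $\alpha(t)=\alpha_0$ if there is none. Set $\widetilde\Phi(t)=\widehat\Phi_{\alpha(t)}(t)$, so that each frequency is estimated under the weakest assumption that reaches it. Let
$$\widehat h=\max\Big\{h\in[0,N]:\int_{B_h}|\widetilde\Phi(t)|^2(1+\|t\|^2)^\beta dt\le4L\Big\}.$$
Define $\widetilde f_n$ as in (7), with $\widetilde\Phi$ and $\widehat h$.

**Theorem 3.** *For all $\beta,L>0$ and $\rho\ge1$,*
$$\limsup_{n\to\infty}\ \sup_{\alpha\in[\alpha_0,\alpha_1]}\ \sup_{\mathbb P_X\in\Psi(\alpha,\rho,\beta,L),\ \mathbb Q\in\mathcal Q}(\log n)^{2\beta/(\alpha+\rho)}\,\mathbb E\|\widetilde f_n-f_\circ\|_2^2<\infty.$$
*If $\alpha_0=\alpha_1$, the estimator does not depend on $\rho$, $a$ or $b$.*

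The proof is in Section 7.4.

### 4.3 Lower bound

So that the lower bound does not depend on the choice of centring, we use the smaller loss
$$\Delta(g,f)=\inf_{m\in\mathbb R^d}\|g-f(\cdot+m)\|_2.$$

**Theorem 4.** *Let $\alpha,\beta>0$, $\rho\ge1$ and $a>1$. There exist $L_0,c>0$ and a noise law $\mathbb Q\in\mathcal Q$, having moments of all orders, such that for all $L\ge L_0$ and all large $n$,*
$$\inf_{\widehat f}\ \sup_{\mathbb P_X\in\Psi(\alpha,\rho,\beta,L)}\mathbb E\,\Delta(\widehat f,f)^2\ge c(\log n)^{-2\beta/(\alpha+\rho)}.$$
*The infimum is over all estimators, which may depend on $\mathbb Q$. If $\alpha=2$ and $\rho=1$, the bound remains true when the supremum is restricted to the Gaussian mixtures (4) with $\|U\|\le b$.*

The proof is in Section 7.5. It uses two hypotheses and a noise whose characteristic function has compact support, as in [Mei07] and [CGL24]. The hypotheses are built differently: their tails cancel the low frequencies of an oscillation placed in the centre.

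For compactly supported signals the minimax rate is $(\log\log n/\log n)^{2\beta}$ [CGL24]. By Theorems 2 and 4, allowing a Gaussian term with arbitrary random covariance changes it to exactly $(\log n)^{-2\beta/3}$.

## 5 Identifiability from a single measurement

We now turn to the model of [GLL22]. One observes
$$Y=X+\varepsilon\in\mathbb R^{d_1}\times\mathbb R^{d_2},\qquad d_1,d_2\ge1,\tag{8}$$
where $\varepsilon$ is independent of $X$ and satisfies (H1). Put $d=d_1+d_2$ and
$$\Gamma_\kappa=\{z\in\mathbb C^d:\|\operatorname{Im}z\|<\kappa\|\operatorname{Re}z\|\}.$$

**(H4)** For some $\kappa\in(0,1]$, $\rho\in[1,2)$ and $a,b>0$, the function $\Phi_X$ extends holomorphically from $\mathbb R^d\setminus\{0\}$ to $\Gamma_\kappa$, with $|\Phi_X(z)|\le a\exp(b\|z\|^\rho)$.

**(H5)** There is no $c>0$ such that $\Phi_X(t)=O(e^{-c\|t\|^2})$ on $\mathbb R^d$.

**(H6)** For each $z_1\in\mathbb C^{d_1}$, there are $t_2\in\mathbb R^{d_2}$ of arbitrarily large norm with $\Phi_X(z_1,t_2)\ne0$. The same holds with the two blocks exchanged.

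**Theorem 5.** *If two signals satisfying (H4)–(H6), with noises satisfying (H1), give the same law in (8), then the signal laws and the noise laws agree up to translation.*

The proof is in Section 7.6.

This contains the identifiability theorem of [GLL22], which assumes (1) with $\rho<2$. In that case (H4) is clear and (H6) is their dependence assumption. Moreover, (H5) is automatic. Otherwise, for a unit vector $\omega$, the entire function $z\mapsto\Phi_X(z\omega)\Phi_X(iz\omega)$ would have order less than two and tend to zero along both axes. It would then vanish by the Phragmén–Lindelöf principle, although it equals one at the origin.

Neither (H5) nor (H6) can be dropped. Compare $X=0$ with a standard Gaussian vector for (H5), and with a Bernoulli variable placed in one coordinate for (H6).

For heavy elliptical tails, no dependence condition is needed on the rest of the law.

**Corollary 1.** *Suppose that, outside some ball, $\mathbb P_X$ is a positive multiple of the law of $m+S\Sigma^{1/2}Z$. Here $m\in\mathbb R^d$, $\Sigma$ is a fixed positive definite matrix, $Z$ is standard Gaussian, and $S>0$ is independent of $Z$. Suppose that $\mathbb P(S<\eta)>0$ for every $\eta>0$, and that $\mathbb Ee^{\lambda S^2}=\infty$ for some $\lambda$. Then (H4)–(H6) hold. The class of all such laws is therefore identifiable up to translation in (8).*

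The proof is in Section 7.7. The ball, the multiple, $m$, $\Sigma$ and the law of $S$ are all unknown. The corollary applies to Student tails with any number of degrees of freedom. In particular, any compactly supported law, even a product law, enters an identifiable class once it is mixed with an arbitrarily small Student component.

## 6 Discussion and perspectives

Deconvolution under an unknown noise does not require moments of the signal. With repeated measurements, analyticity of the tails at a nearly linear scale is enough, and Theorem 1 locates the critical scale. Several questions remain.

- Theorem 5 only concerns identifiability. What are the rates in model (8) for the class of Corollary 1?
- For Gaussian mixtures with unbounded means, Theorem 2 gives the exponent $2\beta/(2+\rho)$. When $\rho>1$, we prove it optimal over the class defined by (H3), but not over the mixtures alone.
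- Theorem 3 adapts to $\alpha$ or to $\rho$. We do not know whether one can adapt to both.
- The estimator needs no optimisation, but its constants are conservative, and we have not studied its behaviour on small samples.

## 7 Proofs

Throughout, $c$, $c'$ and $C$ denote positive constants that may change from line to line.

### 7.1 Proof of Theorem 1

We use Levinson's theorem in the following form ([Lev40], [Koo88, Chapter VII]). If $\mu$ is a finite complex measure on $\mathbb R$, if $\mathcal F[\mu]$ vanishes on an interval, and if
$$\int_1^\infty x^{-2}\log|\mu|([x,\infty))\,dx=-\infty,$$
then $\mu=0$.

**Lemma 1.** *Let $\sigma\in\mathcal M_w$ satisfy $\mathcal F[\sigma]=0$ on $[-\gamma,\gamma]$. Let $P$ be the uniform law on $[-A,A]$, where $A=16/\gamma$, and let $\varphi$ be the density of $P*P$. Then $|\sigma*\varphi(x)|\le Ce^{-c'w(x)}$ for all large $x$.*

*Proof.* Powers denote convolution powers. For an integer $J\ge1$, expand $\delta_0=(P+(\delta_0-P))^{2J}$ and separate the terms containing $P^J$. This gives
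$$\delta_0=P^J*\tau_1+(\delta_0-P)^J*\tau_2,$$
where $\|\tau_1\|,\|\tau_2\|\le8^J$ and $\tau_2$ is supported in $[-AJ,AJ]$.

Outside $[-\gamma,\gamma]$ we have $|\mathcal F[P]|\le1/16$. Since $\mathcal F[\varphi]$ is integrable, Fourier inversion gives
$$\|P^J*\tau_1*\varphi*\sigma\|_\infty\le C2^{-J}.$$

For the second term, let $r=cw(x)$ be the radius in (3). Take $J=\lfloor\eta r\rfloor$ with $\eta=\min(1/4,1/(32A))$. For large $x$, the value of $(\delta_0-P)^J*\tau_2*\varphi*\sigma$ at $x$ involves only the restriction of $\sigma$ to $[x-r/2,x+r/2]$. On this interval, write $\sigma$ as $g_x(y)dy$ plus a remainder.

The remainder contributes at most $16^J\|\varphi\|_\infty e^{-r}$. By Cauchy's inequality,
$$|g_x^{(J)}|\le CJ!(2/r)^J\le C(2\eta)^J$$
on the interval. Each convolution with $\delta_0-P$ is an average of differences of step at most $A$. So $g_x$ contributes at most $C8^JA^J(2\eta)^J\le C2^{-J}$. All three bounds are exponentially small in $w(x)$. ∎

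**Proof of (i).** Choose $\nu$ so that (5) holds in both models. By (6), suitable translates of the two signals have the same characteristic function on $B_\nu$. Let $\sigma$ be the difference of the laws of their projections on a unit vector. Then $\sigma\in\mathcal M_w$, and Lemma 1 applies with $\gamma=\nu$.

Put $q(x)=\sigma*\varphi(x)\,x^{-2}\sin^2(\nu x/4)$. Its Fourier transform vanishes on $[-\nu/2,\nu/2]$. Since $w$ is nondecreasing, $\int_x^\infty|q|\le Ce^{-c'w(x)}$ for large $x$. Levinson's theorem gives $q=0$. Hence $\sigma=0$, because the zeros of $\mathcal F[\varphi]$ are isolated. The Cramér–Wold theorem concludes.

**Proof of (ii).** We use Ingham's product [Ing34]. Let $v(x)=4w(2x)+\log x$, and let $x_j=\inf\{x\ge1:v(x)\ge j\}$ for $j\ge1$. Then
$$\sum_j1/x_j\le\int_1^\infty v(x)x^{-2}dx<\infty.$$
Put $a_j=e/x_j$, choose $j_0$ with $\sum_{j>j_0}a_j\le1$, and set
$$H(z)=\prod_{j>j_0}\frac{\sin a_jz}{a_jz}.$$
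The $j$th factor is bounded by $e^{a_j|\operatorname{Im}z|}\min(1,1/(a_j|z|))$, and this minimum is at most $1/e$ when $j\le v(|z|)$. Thus
$$|H(z)|\le Ce^{|\operatorname{Im}z|-v(|z|)},\qquad|z|\ge1.$$

Let $f_0=H^2/\int H^2$ and $f_1(x)=f_0(x)(1+\cos5x)$. Since $\mathcal F[f_0]$ is supported in $[-2,2]$, both are probability densities and their Fourier transforms agree on $[-3,3]$. At $t=5$ the transforms equal $0$ and $1/2$, so the densities are not translates of each other. On the disc $\{|z-x|<w(x)\}$ we have $|z|\ge x/2$, so both are $O(e^{7w(x)-8w(x)})$.

In dimension $d$, place these two laws on the first axis. The mass outside $B_{x/2}$ is $O(e^{-8w(x)})$, so (H2) holds with $g_x=0$. If both noise characteristic functions are supported in $B_1$, the two signals give the same function
$$\psi(s,t)=\Phi_X(s+t)\Phi_{\varepsilon^{(1)}}(s)\Phi_{\varepsilon^{(2)}}(t).\qquad∎$$

### 7.2 Proof of Proposition 1

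Fix $s,t\in B_\nu$. Let $E$ be the largest absolute error of the empirical characteristic function at $(s,t)$, $(s,0)$ and $(0,t)$. Then $\mathbb EE^2\le3/n$.

By (5), the two factors in the denominator defining $D$ have modulus at least $c_\nu/2$. The ratio has modulus in $[1/2,4]$ and argument in $[-\pi/2,\pi/2]$. Hence $|\widehat D-D|\le CE$ when $E$ is below a threshold depending only on $c_\nu$. Both $D$ and $\widehat D$ are bounded by an absolute constant, so the inequality also holds above the threshold, with a larger $C$.

For $t\in B_\nu$, the map $D\mapsto\mathcal TD(t)$ is integration against a measure of total variation at most $1+K$. The result follows from Minkowski's inequality, (6), and the fact that the exponential is Lipschitz on bounded sets. ∎

### 7.3 Proof of Theorem 2

**Lemma 2.** *Let $\tau>1$. Let $F$ be holomorphic on $\{\operatorname{Re}\zeta>0\}$, with $|F(\zeta)|\le M$ when $|\zeta|\le4\tau$. Then*
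$$\Big|F(\tau)-\sum_{j=1}^Nc_j(\tau)F(j/N)\Big|\le4Me^{-N/(2\tau)},\qquad\sum_{j=1}^N|c_j(\tau)|\le8^N.$$

*Proof.* Let $B(\zeta)=\prod_{l=1}^N(N\zeta-l)/(N\zeta+l)$. A direct computation gives
$$\frac1{B'(j/N)}=(-1)^{N-j}\frac jN\binom Nj\binom{N+j}j,\qquad\text{so}\qquad c_j(\tau)=\frac{B(\tau)}{B'(j/N)(\tau-j/N)}.$$
We have $|B(\tau)|\,j/(N\tau-j)\le1$ and $\binom{N+j}j\le4^N$, which proves the second claim.

By the residue theorem, the difference in the first claim equals
$$\frac{B(\tau)}{2\pi i}\oint\frac{F(\zeta)}{B(\zeta)(\zeta-\tau)}\,d\zeta.$$
The contour is the boundary of $\{\operatorname{Re}\zeta>\eta,\ |\zeta|<4\tau\}$, and we let $\eta\downarrow0$. The limiting contour has length $(8+4\pi)\tau$ and lies at distance $\tau$ from the point $\tau$.

The function $\log\frac{1+y}{1-y}$ is at least $2y$ on $[0,1)$ and at most $4y$ on $[0,1/4]$. Therefore $|B(\tau)|\le e^{-(N+1)/\tau}$, and $|B|\ge e^{-(N+1)/(2\tau)}$ on the arc. On the imaginary axis, $|B|=1$. The first claim follows. ∎

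Let $t=r\nu\omega$ with $r>1$ and $\|\omega\|=1$. Apply Lemma 2 with $F(\zeta)=\Phi_\circ(\nu\zeta^{1/\alpha}\omega)$ and $\tau=r^\alpha$. By (H3), the bound $\|m_X\|\le K/\nu$ and $\rho\ge1$, we may take $M=a\exp(b_\alpha r^\rho)$. Since $8^N\le8n^{1/4}$, Proposition 1 and Minkowski's inequality give
$$\big(\mathbb E|\widehat\Phi_\alpha(t)-\Phi_\circ(t)|^2\big)^{1/2}\le Cn^{-1/4}+4a\exp\Big(b_\alpha r^\rho-\frac N{2r^\alpha}\Big).$$
The exponent increases with $r$. At $r=h_{n,\alpha}/\nu$ it equals $-b_\alpha(N/(4b_\alpha))^{\rho/(\alpha+\rho)}$. Consequently, for every $p>0$,
$$\sup_{\|t\|\le h_{n,\alpha}}\mathbb E|\widehat\Phi_\alpha(t)-\Phi_\circ(t)|^2=O(N^{-p}).\tag{9}$$
This bound is uniform over the classes of signals and noises, and over $\alpha$ in compact subsets of $(0,\infty)$.

By Plancherel's identity, the risk is at most $Ch_{n,\alpha}^dN^{-p}+Lh_{n,\alpha}^{-2\beta}$. Taking $p$ large proves the theorem. ∎

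### 7.4 Proof of Theorem 3

Let $\mathbb P_X\in\Psi(\alpha,\rho,\beta,L)$ and $h=h_{n,\alpha}$. For large $n$ we have $h\le N$, uniformly in $\alpha$. If $\|t\|\le h$, then $\alpha(t)\ge\alpha$ and $\|t\|\le h_{n,\alpha(t)}$. Assumption (H3) remains true when $\alpha$ increases, so (9) applies to $\widetilde\Phi(t)$. Thus
$$V=\int_{B_h}|\widetilde\Phi(t)-\Phi_\circ(t)|^2(1+\|t\|^2)^\beta dt$$
satisfies $\mathbb EV=O(N^{-p})$ for every $p$.

By the definition of $\widehat h$, we always have
$$\int|\widetilde\Phi\mathbf 1_{B_{\widehat h}}-\Phi_\circ|^2(1+\|t\|^2)^\beta dt\le9L.$$
On the event $\{V\le L\}$ we have $\widehat h\ge h$, so the squared loss is at most $V+9Lh^{-2\beta}$. On the complement, it is at most $9L\le9V$. Taking expectations concludes. ∎

### 7.5 Proof of Theorem 4

Fix $R>0$ with $R\le\min(b/2,1/(16\nu))$ and $e^R<a$. Let $h$ be large and let $\lambda=\delta h^\rho$, where $\delta>0$ is a small constant. No constant below depends on $h$.

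**Step 1: a filter that removes low frequencies.** Let $\xi$ be a random variable with density
$$p(\zeta)=c_\lambda\zeta^{\lambda-1}\exp(-\lambda/\zeta-2\lambda\zeta),\qquad\zeta>0.$$
Integrating over $[1,2]$ shows that $c_\lambda\le e^{5\lambda}$. The function $\log\zeta-1/\zeta-2\zeta$ is strictly concave, with its maximum at $1$. By Laplace's method, $\xi\to1$ in probability and $\mathbb E\xi^{-1/\alpha}\to1$ as $h\to\infty$.

The distribution function $W(\zeta)=\int_0^\zeta p$ extends holomorphically to the right half-plane. Integrating along the segment from $0$ to $\zeta$ gives
$$\max\big(|W(\zeta)|,|\zeta W'(\zeta)|\big)\le(e^5|\zeta|)^\lambda e^{-\lambda\operatorname{Re}(1/\zeta)}.\tag{10}$$
Define
$$\Lambda(t)=\int_1^2W\Big(\Big(\frac{4|t|}{hv}\Big)^\alpha\Big)dv,\qquad t\in\mathbb R.$$
This function has four properties.

(a) We have $0\le\Lambda\le1$ and $\Lambda(0)=0$. For large $h$, $\Lambda(t)\ge1/2$ whenever $|t|\ge3h/4$.

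(b) It extends holomorphically from $(0,\infty)$ to $\mathcal S_\alpha$. With $C_1=4e^{5/\alpha}$, the bound (10) and the inequality $\log y\le y^\rho$ give
$$|\Lambda(z)|\le(C_1|z|/h)^{\alpha\lambda}\le\exp(\alpha\delta C_1^\rho|z|^\rho).$$
We choose $\delta$ such that $\alpha\delta C_1^\rho\le R/2$.

(c) On a fixed bounded interval and for large $h$, (10) gives
$$|\Lambda(t)|+|t\Lambda'(t)|\le C\exp\big(-\lambda(h/4)^\alpha|t|^{-\alpha}\big).$$
Hence $\Lambda$ is continuously differentiable there, with $|\Lambda|+|\Lambda'|\le C\exp(-ch^{\alpha+\rho})$.

(d) With $G=h\xi^{1/\alpha}/4$, we have $\Lambda(t)=\int_1^2\mathbb P(vG\le|t|)dv$. Therefore
$$\Lambda(t)=1+\mathbb E\Big(1-\frac{|t|}G\Big)_+-2\,\mathbb E\Big(1-\frac{|t|}{2G}\Big)_+.$$
So $\Lambda=\mathcal F[\mu]$ with $\mu=\delta_0+\mu_1-2\mu_2$. Here $\mu_j$ is a probability measure whose density satisfies, for large $h$,
$$\mathbb E\,\frac{1-\cos(jGx)}{\pi jGx^2}\le x^{-2}.$$
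In particular, $\|\mu\|\le4$.

**Step 2: the two signals.** Let $u(x)=\prod_{j=1}^du_1(x_j)$ be a smooth even probability density supported in $B_R$, and put $u_h(x)=u(x)\cos(hx_1)$. We identify measures on $\mathbb R$ with measures on the first axis of $\mathbb R^d$. Let $\Pi$ be the stable law with characteristic function $e^{-|t|^\gamma}$, where $\gamma=\min(\alpha,1)$. Set
$$f_0=\tfrac78u+\tfrac18\Pi*u,\qquad f_1=f_0+h^{-\beta}\mu*u_h.\tag{11}$$
The density of $\Pi$ is at least $c/(1+x^2)$, while (d) gives $|\mu|*u_1(x)\le C/(1+x^2)$. Thus $f_1\ge0$ for large $h$. Its integral is one because $\Lambda(0)=0$.

Write $\Phi_j=\mathcal F[f_j]$. On $B_{2\nu}$,
$$|\Phi_j-1|\le2\nu R+\tfrac14+h^{-\beta}\le\tfrac12.$$
By (b), each function $r\mapsto\Phi_j(r\omega)$ extends to $\mathcal S_\alpha$, where it is bounded by
$$e^{R|z|}\big(1+h^{-\beta}e^{R|z|^\rho/2}\big)\le ae^{b|z|^\rho}$$
for large $h$. Moreover, $|\Phi_0|\le|\mathcal F[u]|$, and
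$$\Phi_1(t)-\Phi_0(t)=\tfrac12h^{-\beta}\Lambda(t_1)\big(\mathcal F[u](t-he_1)+\mathcal F[u](t+he_1)\big),\tag{12}$$
where $e_1$ is the first basis vector. Since $\mathcal F[u]$ is a Schwartz function, both Sobolev integrals are bounded by a constant $L_0$. Both laws therefore belong to $\Psi(\alpha,\rho,\beta,L_0)$.

On the ball $he_1+B_1$, the $L^2$ norm of $\Phi_0$ decreases faster than any power of $h$. By (a) and (12), that of $\Phi_1$ is at least $ch^{-\beta}$. Translations do not change the modulus of a Fourier transform, so
$$\Delta(f_0,f_1)\ge ch^{-\beta}.\tag{13}$$

**Step 3: the laws of the observations.** Give both noise blocks a smooth characteristic function supported in a ball $B_T$. A dilation of the normalised autocorrelation of a smooth bump function has this form, and gives $\mathbb Q\in\mathcal Q$ when $T$ is large.

Let $\chi$ be a smooth compactly supported function equal to $1$ on $[-2T,2T]$. Define $q$ by $\mathcal F[q]=\chi\Lambda$. By the Cauchy–Schwarz inequality and (c),
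$$\|q\|_1\le C\big(\|\chi\Lambda\|_2+\|(\chi\Lambda)'\|_2\big)\le C\exp(-ch^{\alpha+\rho}).$$
Comparing Fourier transforms shows that the difference of the two laws of $(Y^{(1)},Y^{(2)})$ is the image of the signed measure $h^{-\beta}q*u_h$ by the Markov kernel (2). Its total variation is therefore at most $C\exp(-ch^{\alpha+\rho})$.

Take $h=(C_2\log n)^{1/(\alpha+\rho)}$ with $C_2$ large. The total variation distance between the laws of the two samples then tends to zero. Since $\Delta$ satisfies the triangle inequality, Le Cam's two-point bound and (13) prove the first assertion.

**Step 4: Gaussian mixtures.** Let $\alpha=2$ and $\rho=1$. We claim that
$$\Lambda(t)=\int_{[-R,R]\times[0,\infty)}e^{itx-st^2}M(dx,ds)\tag{14}$$
for a real signed measure $M$ with $\|M\|\le C$.

For each integer $j$, translate the restriction of $\mu$ to $((2j-1)R,(2j+1)R]$ by $-2jR$ and multiply it by $(-1)^j$. The sum $\bar\mu$ of these measures is supported in $[-R,R]$, and $\|\bar\mu\|\le4$. By construction,
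$$\int\cos(tx)\,\bar\mu(dx)=\Lambda(t)\qquad\text{whenever }\cos(Rt)=0.$$
Put $F(\zeta)=\Lambda(\sqrt\zeta)$. The function
$$H(\zeta)=\frac{F(\zeta)}{\cos(R\sqrt\zeta)}-\int\frac{\cos(x\sqrt\zeta)}{\cos(R\sqrt\zeta)}\,\bar\mu(dx)$$
then has only removable singularities in the right half-plane. We study its two terms on the imaginary axis.

By (10), $F$ is continuously differentiable on the closed half-plane, with
$$|F'(\zeta)|\le(C_1/h)^2(C_1|\zeta|^{1/2}/h)^{2\lambda-2}.$$
As in (b), it follows that $|F|+|F'|\le2\exp(R|\zeta|^{1/2}/2)$. On the other hand, $|\cos(R\sqrt{iy})|\ge c\exp(R\sqrt{|y|/2})$ for real $y$. So the first term of $H(iy)$ and its derivative are bounded in $L^2(dy)$. This term is therefore the Fourier transform of a function with $L^1$ norm at most $C$.

For the second term, let $\theta$ be the exit time from $(-R,R)$ of a Brownian motion with generator $d^2/dx^2$ started at $x$. The classical formula $\mathbb E_xe^{-p\theta}=\cosh(x\sqrt p)/\cosh(R\sqrt p)$ gives
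$$\frac{\cos(x\sqrt{iy})}{\cos(R\sqrt{iy})}=\mathbb E_xe^{iy\theta}.$$
Combining the two terms, $H(iy)=\int_{\mathbb R}e^{-iys}A(ds)$ for a complex measure $A$ with $\|A\|\le C$.

On the half-circles $|\zeta|=(j\pi/R)^2$, the denominator of $H$ is bounded away from zero, so $|H|\le Ce^{R|\zeta|^{1/2}}$ there. By the Phragmén–Lindelöf principle, $H$ is bounded in the half-plane. Apply the Paley–Wiener theorem to $H(\zeta)/(1+\eta\zeta)$ and let $\eta\downarrow0$. This shows that $A$ is supported in $[0,\infty)$ and that $H$ is its Laplace transform. Thus
$$\Lambda(t)=\int\cos(tx)\,\bar\mu(dx)+\cos(Rt)\int_{[0,\infty)}e^{-st^2}A(ds).$$
Taking real parts gives (14).

Now replace $\Pi$ in (11) by the mixture of the laws $\mathcal N(x,2s)$ with mixing law $|M|/\|M\|$. Then $f_1$ is the mixture of the laws $\mathcal N(y,2s\,e_1e_1^\top)$ with mixing measure
$$\tfrac78\,u\otimes\delta_0+\frac1{8\|M\|}|M|*u+h^{-\beta}M*u_h,$$
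where the convolutions act on the mean. This measure is nonnegative as soon as $h^{-\beta}\le1/(8\|M\|)$, and the means lie in $B_{2R}\subset B_b$. The same holds for $f_0$. Both signals are thus of the form (4) with $\|U\|\le b$, which implies (H3). The remaining estimates of Steps 2 and 3 only used the fact that $\Pi$ is a probability measure. ∎

### 7.6 Proof of Theorem 5

Let $\Phi$ and $\Phi^*$ be the characteristic functions of the two signals. We may assume that (H4) holds for both with the same constants, and we write $\Gamma=\Gamma_\kappa$. This cone is connected, since it retracts onto $\mathbb R^d\setminus\{0\}$ and $d\ge2$.

Near the origin of $\mathbb R^d$, no characteristic function vanishes, and
$$\Phi^*(t_1,t_2)=A_1(t_1)A_2(t_2)\Phi(t_1,t_2),\tag{15}$$
where $A_i$ is the ratio of the characteristic functions of the $i$th noise blocks. In [GLL22] the conclusion is reached through Hadamard's factorisation, which is not available on $\Gamma$. We show that the $A_i$ are entire even though $\Phi$ and $\Phi^*$ need not be.

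**Step 1: the $A_i$ are entire and have no zero.** For small real $t_1$ and $t_2$, (15) gives
$$\Phi^*(t_1,t_2)\Phi(0,t_2)=A_1(t_1)\Phi(t_1,t_2)\Phi^*(0,t_2).$$
For fixed $t_1$, both sides are real analytic in $t_2$ along each open ray from the origin. The identity therefore holds for all $t_2\in\mathbb R^{d_2}$. For the same reason, the set
$$\mathcal O=\{t_2\ne0:\Phi(0,t_2)\Phi^*(0,t_2)\ne0\}$$
is dense.

For $t_2\in\mathcal O$, the function
$$z_1\longmapsto\frac{\Phi^*(z_1,t_2)\,\Phi(0,t_2)}{\Phi(z_1,t_2)\,\Phi^*(0,t_2)}$$
is meromorphic on the ball $\|z_1\|<\kappa\|t_2\|$, and equals $A_1$ at real points near zero. These functions agree on their common domains, so they extend $A_1$ meromorphically to $\mathbb C^{d_1}$.

Given $z_1$, (H6) and the density of $\mathcal O$ provide a large $t_2\in\mathcal O$ with $\Phi(z_1,t_2)\ne0$. So $A_1$ is holomorphic near $z_1$. Applying (H6) to $\Phi^*$ shows that $1/A_1$ is holomorphic too. The same argument applies to $A_2$.

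Hence $A_i=e^{G_i}$, where $G_i$ is entire and $G_i(0)=0$. Put $G(z)=G_1(z_1)+G_2(z_2)$. By (15) and connectedness,
$$\Phi^*=e^G\Phi\quad\text{on }\Gamma.\tag{16}$$

**Step 2: $G$ is a polynomial.** We use the weak Harnack inequality. If $E$ is a compact subset of a connected open set $\Omega$, then every nonnegative superharmonic function $v$ on $\Omega$ satisfies
$$\int_Ev\le C(E,\Omega)\inf_Ev.\tag{17}$$
It follows by applying the mean value inequality along chains of overlapping balls.

Take $\Omega=\Gamma\cap\{1/4<\|z\|<8\}$. Fix a unit vector $e\in\mathbb R^{d_2}$, and let $Q$ be a closed ball of $\mathbb C^d$ centred at $(0,e)$, with small radius $\eta$. Let $E\subset\Omega$ be the union of $Q$, $2Q$ and the real unit sphere. For $r\ge1$, the function
$$v_r(z)=\log a+b(8r)^\rho-\log|\Phi(rz)|$$
is nonnegative and superharmonic on $\Omega$. Set
$$I(r)=\int_Q\big|\log|\Phi(rz)|\big|\,dz,\qquad J(r)=-\log\max_{t\in\mathbb R^d,\ \|t\|=r}|\Phi(t)|.$$
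The infimum of $v_r$ on $E$ is at most its average on $Q$, and at most its minimum on the real unit sphere. So (17) gives
$$I(2r)\le C\big(r^\rho+I(r)\big),\qquad I(r)\le C\big(r^\rho+J(r)\big).\tag{18}$$

Since $\log|\Phi|$ is locally integrable, $I(1)<\infty$. The first inequality in (18) then gives $I(r)\le Cr^M$ for some $M$ and all $r=2^j$. The same holds for $\Phi^*$. By (16) and the mean value property, $|\operatorname{Re}G|\le Cr^M$ on the ball of centre $(0,re)$ and radius $\eta r/2$.

Now $G_1(z_1)=G(z_1,re)-G(0,re)$. So $\operatorname{Re}G_1$ has polynomial growth on $\mathbb C^{d_1}$, and $G_1$ is a polynomial. Exchanging the blocks shows that $G_2$ is a polynomial too.

**Step 3: $G$ is linear.** Suppose that $G$ has degree $p\ge2$, and let $P$ be its homogeneous part of degree $p$. By (H5), there are $r_j\to\infty$ with $J(r_j)=o(r_j^2)$. Since $\rho<2$, (18) gives $I(r_j)=o(r_j^2)$. By (16) and (H4) for $\Phi^*$,
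$$\int_Q(\operatorname{Re}G(r_jz))_+\,dz\le Cr_j^\rho+I(r_j)=o(r_j^2).$$
Dividing by $r_j^p$ and passing to the limit gives $\operatorname{Re}P\le0$ on $Q$. Exchanging $\Phi$ and $\Phi^*$ gives $\operatorname{Re}P\ge0$ on $Q$. So $P$ is constant, a contradiction.

Thus $G$ is linear. Since $A_i(-t)=\overline{A_i(t)}$ for small real $t$, we have $G(t)=im^\top t$ with $m\in\mathbb R^d$. By (16), the two signal laws are translates of each other. Finally, $\Phi$ is nonzero on a dense subset of $\mathbb R^d$. Dividing the characteristic function of $Y$ by $\Phi$ and using continuity shows that the noise laws differ by the opposite translation. ∎

### 7.7 Proof of Corollary 1

Assumptions (H4)–(H6) are invariant under translation, so let $m=0$. Then
$$\Phi_X(z)=\mathcal F[\mu](z)+p\,\varphi(z^\top\Sigma z),\qquad\varphi(\zeta)=\mathbb Ee^{-S^2\zeta/2},$$
where $p>0$ and $\mu$ is a finite signed measure with compact support. For small $\kappa$, we have $\operatorname{Re}(z^\top\Sigma z)>0$ on $\Gamma_\kappa$. Hence (H4) holds with $\rho=1$.

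Suppose that (H5) fails. Then $X$ has a real analytic density on $\mathbb R^d$. The density of $S\Sigma^{1/2}Z$ is real analytic on $\mathbb R^d\setminus\{0\}$, because the Gaussian densities in the mixture are uniformly bounded on a complex neighbourhood of each nonzero point. The two densities are proportional outside a ball, hence on the whole connected set $\mathbb R^d\setminus\{0\}$. Thus $\mu=0$, and for every $\eta>0$,
$$\Phi_X(t)\ge p\,\mathbb P(S<\eta)\,e^{-\eta^2t^\top\Sigma t/2}.$$
This contradicts the assumed Gaussian decay.

Suppose that (H6) fails, say $\Phi_X(z_1,t_2)=0$ for all real $t_2$ of large norm. Fix a unit vector $e\in\mathbb R^{d_2}$ and complete the square:
$$(z_1,re)^\top\Sigma(z_1,re)=q_2(r-r_0)^2+q_0,\qquad q_2>0,\quad r_0,q_0\in\mathbb C.$$
The entire function $F(y)=-p^{-1}\mathcal F[\mu](z_1,(r_0+y)e)$ satisfies
$$F(y)=\varphi(q_2y^2+q_0)$$
whenever $r_0+y$ is real and of large modulus. By analytic continuation, this identity holds on both regions $\{\pm\operatorname{Re}y>2|\operatorname{Im}y|,\ |y|>T\}$ for large $T$.

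It follows that $F$ is even, and so $\varphi$ extends to an entire function. The Laplace transform of a positive measure is singular at its abscissa of convergence whenever that abscissa is finite [Wid41, Chapter II]. Hence $\mathbb Ee^{\lambda S^2}<\infty$ for every $\lambda$, contrary to the assumption. ∎
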